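# Asymptotically Exact Bit Complexity of Toeplitz Covariance Estimation on Sparse Rulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to first order, how many samples, entries and bits are needed to estimate a $d\times d$ Gaussian Toeplitz covariance matrix of norm at most one. Each of $m$ sensors, placed on a ruler of our choice, observes one entry of $n$ samples. The sensors may code over time, share randomness and interact on a public blackboard, at an expected cost of $b$ bits per entry. Let $\sqrt d\ln d\le m\le d/\ln^2d$, and let the operator-norm tolerance $\epsilon$ and the failure probability tend to zero. The threshold is then $nm^2\epsilon^2g(b)=2d^2\ln d$ in two regimes. If $nb\gg m\ln d$, then $g(b)=1-16^{-b}$. If $b$ is fixed and $n\le m/\ln^3d$, then $g$ is the least concave majorant of $(1-4^{-b})^2$. For fixed $b$, $\epsilon=d^{-o(1)}$ and $m=d^\alpha$, the law therefore changes at $\alpha=2/3$. With unlimited samples, the least total number of bits is $(1+o(1))\,d^2\log_2d/(2m\epsilon^2)$. The lower bounds hold for any number of rounds.

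## I. Introduction

Many array-processing methods begin by estimating the covariance matrix $T$ of independent samples $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(n)}\sim\mathcal N(0,T)$. For a stationary field $T$ is Toeplitz, and it can be recovered from a sparse set of sensors that realizes every distance. Since moving data is costly, each sensor should also use few bits. The cost of reaching $\|T-\hat T\|_2\le\epsilon$ thus has three components:

- **Vector sample complexity (VSC):** the number $n$ of samples.
- **Entry sample complexity (ESC):** the number $m$ of entries observed per sample.
- **Resolution:** the average number $b$ of bits spent per observed entry.

Xu and Yang [1] called the tension among these an "impossible triangle" and set the goal of estimating $T$ from as few bits as possible. They analyzed entrywise dithered quantization. However, a sensor could also code its $n$ readings jointly, or adapt its message to what other sensors have sent. This paper locates the boundary of the triangle over all such schemes.

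### A. Relations to Prior Art

Eldar et al. [2] studied the trade-off between VSC and ESC without quantization. For $m\asymp d^\alpha$ and $1/2<\alpha<1$, [1] gives an upper bound of order $d^{2-2\alpha}\log d/\epsilon^2$ on the VSC and a lower bound of order $\max(d^{3-4\alpha},d^{1-\alpha})/\epsilon^2$. The estimator was developed further in [3]. Cheng and Chen [4] found the minimax rate up to constants for fixed-threshold one-bit data on balanced rulers near white noise. These lower bounds come from unquantized data, so they do not depend on the number of bits.

Inference from separately compressed variables goes back to [5], [6] and is surveyed in [7]. Hadar, Liu, Polyanskiy and Shayevitz [8] proved that two parties with unlimited samples and $B$ bits of interaction can estimate one correlation with minimax squared error $(1+o(1))/(2B\ln2)$. Rahmani, Yassaee and Aref [9] obtained rates, up to logarithmic factors, for unstructured covariance matrices whose coordinates are split among agents. The sparse case is studied in [10]. Our problem requires exact constants for a growing number of interacting parties, at finite sample size and in operator norm.

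Several ingredients are borrowed. Determinant bounds for Gaussian vectors conditioned on a transcript appear in [11], and products of quantized with unquantized data appear in [12]. We use the channel simulation of [13] and the dimensional form [16] of Talagrand's inequality. Random arrays that are denser at the ends come from [2]. Our frequency localization is in the spirit of [17].

### B. Our Contributions

The following statements assume Gaussian data, $\|T\|_2\le1$, $\sqrt d\ln d\le m\le d/\ln^2d$, an optimized ruler, and vanishing tolerance and failure probability. Randomness is shared, and bits are counted in expectation.

*1) Exact trade-off among VSC, ESC and resolution.* We prove that the threshold is
$$nm^2\epsilon^2g(b)=2d^2\ln d .$$
If $nb\gg m\ln d$, then $g=g_1$, where $g_1(b)=1-16^{-b}$, and two rounds suffice. If $b$ is fixed and $n\le m/\ln^3d$, then $g=g_0$, the least concave majorant of $(1-4^{-b})^2$, and one round suffices.

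*2) A transition at $d^{2/3}$ sensors.* For fixed $b$ and $\epsilon=d^{-o(1)}$, the first law governs $m=d^\alpha$ with $\alpha<2/3$, and the second governs $\alpha>2/3$.

*3) The fewest bits.* When samples are unlimited, $(1+o(1))\,d^2\log_2d/(2m\epsilon^2)$ bits are necessary and sufficient.

The main work lies in two lower bounds on the likelihood ratio of an arbitrary transcript. The first couples the sensors through optimal transport maps. The second tilts their laws one after another and shows that, with few samples, interaction gains nothing to first order.

### C. Notations

Limits are taken as $d\to\infty$, and $n,m,b,\epsilon$ may depend on $d$. We write $u\gg v$ if $u/v\to\infty$. The symmetric Toeplitz matrix with first row $\boldsymbol a$ is $\mathrm{Toep}(\boldsymbol a)$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $D(\cdot\|\cdot)$ is relative entropy in nats. For vectors $X_j\in\mathbb R^n$ and a matrix $C$, we put $X^\top CX=\sum_{j,k}C_{jk}\langle X_j,X_k\rangle$, $(CX)_j=\sum_kC_{jk}X_k$ and $\|X\|^2=\sum_j\|X_j\|^2$.

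### D. Organization

Section II collects preliminaries, and Section III states the problem and the estimators. Section IV gives the upper and lower bounds, which Section V combines. The proofs are in the appendices.

## II. Preliminaries

### A. Rulers and Protocols

**Definition 1.** A set $R\subset\{1,\dots,d\}$ is a *ruler* if every $s\in\{0,\dots,d-1\}$ equals $|j-k|$ for some $j,k\in R$.

**Definition 2.** Sensor $j\in R$ holds $X_j=(x_j^{(1)},\dots,x_j^{(n)})$. A random variable $U$, independent of the data, is known to all. In a *protocol*, $U$ and the current content of a blackboard determine whether to stop and, if not, which sensor speaks. That sensor appends one bit, a measurable function of its own data, $U$ and the blackboard. The final content is the *transcript* $\Pi$.

This includes entrywise $k$-bit quantization, with or without dither.

### B. Channel Simulation and Transport

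**Lemma 3** (Poisson functional representation [13], with the index Elias coded). Let $Q$ be a fixed distribution and $(P_x)$ a channel with $I_x=D(P_x\|Q)/\ln2<\infty$. Using shared randomness, an encoder that sees $x$ can send a prefix-free message from which all parties obtain the same exact sample of $P_x$. Its expected length is at most $I_x+2\log_2(1+I_x)+O(1)$.

Take $P_x=\mathcal N(\sqrt\rho\,x,(1-\rho)I_n)$ and $Q=\gamma$. If $T_{jj}\le1$, then $\mathbb EI_{X_j}\le\frac n2\log_2\frac1{1-\rho}$. At this cost, plus a logarithmic overhead, sensor $j$ can publish
$$\dot X_j=\sqrt\rho\,X_j+\sqrt{1-\rho}\,Z_j ,$$
where the $Z_j\sim\gamma$ are independent of each other and of the data.

**Lemma 4** (Brenier [14], Talagrand [15]). Let $D(\mu\|\gamma)<\infty$ and $G\sim\gamma$. There is a map $\psi$ such that $\psi(G)\sim\mu$ and $(G,\psi(G))$ maximizes the expected inner product among all couplings. It satisfies $\mathbb E\|\psi(G)-G\|^2\le2D(\mu\|\gamma)$.

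## III. Ruler-based Estimation under a Bit Budget

### A. Problem Description

**Problem 5.** Find a ruler $R$ with $|R|\le m$, a protocol and an estimator $\hat T(U,\Pi)$ such that, for every symmetric Toeplitz $T=\mathrm{Toep}(\boldsymbol a)$ with $0\preceq T\preceq I_d$,
$$\mathbb E_T|\Pi|\le B:=nmb,\qquad \mathbb P_T\{\|T-\hat T\|_2>\epsilon\}\le\delta .$$

### B. Unbiased Estimators

The sensors in a subset $R'\subseteq R$ publish $\dot X_k$. Put $C_{jk}=\langle X_j,\dot X_k\rangle/(n\sqrt\rho)$, which sensor $j$ can then compute. For $j\neq k$ we use three unbiased estimates of $T_{jk}$.

- **Scheme 1 (one round).** Here $R'=R$ and $\hat T_{jk}=\langle\dot X_j,\dot X_k\rangle/(n\rho)$.
- **Scheme 2 (two rounds).** Here $R'=R$, all $C_{jk}$ are published, and
$$\hat T_{jk}=\frac{C_{jk}+C_{kj}-\langle\dot X_j,\dot X_k\rangle/n}{2-\rho}.$$
- **Scheme 3 (two rounds, small $R'$).** The $C_{jk}$ with $k\in R'$ are published, and $\hat T_{jk}=C_{jk}$.

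Let $\mathcal P_s$ be the set of ordered pairs $(j,k)\in R\times R'$ with $|j-k|=s$, and let $q_s=|\mathcal P_s|$. For $s\ge1$, $\hat a_s$ is the average of $\hat T_{jk}$ over $\mathcal P_s$. Sensor 1 publishes $\hat a_0=\|X_1\|^2/n$, and $\hat T=\mathrm{Toep}(\hat{\boldsymbol a})$. The numbers $C_{jk}$ and $\hat a_0$ are rounded to multiples of $\epsilon/d^2$ before publication.

## IV. Performance Analysis

Put
$$\Gamma=\frac{nm^2\epsilon^2}{2d^2\ln d}.$$
Let $b_*\approx0.906$ be the positive root of $4^b=1+2b\ln4$. Then $g_0(b)=(1-4^{-b})^2$ for $b\ge b_*$, and $g_0$ is linear on $[0,b_*]$.

### A. Upper Bounds

**Theorem 6.** Let $\sqrt d\ln d\le m\le d/\ln^2d$ and $\epsilon\to0$. Problem 5 is solvable with $\delta\to0$ in each of the following cases.

(a) $\liminf\Gamma g_0(b)>1$.

(b) $\liminf\Gamma g_1(b)>1$ and $nb\gg m\ln d$.

(c) $\liminf 2Bm\epsilon^2/(d^2\log_2d)>1$, and $n$ may be chosen freely.

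*Proof.* Schemes 1, 2 and 3 are used respectively. See Appendix A. ∎

### B. Lower Bounds

**Theorem 7.** Let $\sqrt d\le m\le d$ and $\epsilon\to0$, and fix $\delta\in(0,1)$. Suppose that Problem 5 is solvable.

(a) For all $n$ and $b$, we have $\Gamma g_1(b)\ge1-\delta-o(1)$.

(b) If $b$ is fixed and $n\le m/\ln^3d$, then $\Gamma g_0(b)\ge1-\delta-o(1)$.

*Proof.* The problem is reduced to the two lemmas below. See Appendix D. ∎

Adding silent sensors, we may assume $|R|=m$. Let $\Theta$ consist of the frequencies $\theta=2\pi l/d$, with integer $0<l<d/2$, for which $|\sum_{k\in R}e^{2\mathrm i\theta k}|\le m^{3/4}$. By Parseval's identity at most $d/\sqrt m$ frequencies are excluded, so $|\Theta|=(\frac12-o(1))d$. For $\tau>0$ define $A=A_\theta$ on $R\times R$ by
$$A_{jj}=0,\qquad A_{jk}=\tau\cos(\theta(j-k))\quad(j\ne k).$$
Run a protocol on $n$ samples with covariance $I_m$ (the *null*) or $I_m\pm A$. Let $L_\pm$ be the likelihood ratios of $(U,\Pi)$ against the null. With $\mathbb E$ the null expectation, set
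$$\Lambda_\theta=-\mathbb E\ln\min(L_+,L_-),\qquad J=\tau^2m^2n/8 .$$

**Lemma 8.** Let $m\ge\sqrt d$, $\tau m\to0$ and $\mathbb E|\Pi|\le nmb$. Uniformly in $\theta\in\Theta$, $n$, $b$ and the protocol,
$$\Lambda_\theta\le(1+o(1))Jg_1(b)+O\big(1+\sqrt{Jg_1(b)}\big).$$

*Proof.* See Appendix B. ∎

**Lemma 9.** Suppose also that $b$ is fixed, $\ln d\ll n\le m/\ln^3d$ and $J=O(\ln d)$. Extend the protocol by letting each sensor announce whether $\|X_j\|^2\le2n$. Uniformly over protocols so extended,
$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\Lambda_\theta\le Jg_0(b)+o(\ln d).$$

*Proof.* See Appendix C. ∎

## V. The Trade-off among VSC, ESC, and Resolution

Theorems 6 and 7 match in both regimes, which proves the first contribution. The other two follow.

**Corollary 10.** Fix $b>0$, $\xi\in(0,1)$ and $\alpha\in(1/2,1)$ with $\alpha\ne2/3$. Let $m=\lceil d^\alpha\rceil$ and $\epsilon=d^{-o(1)}\to0$. Put
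$$n^*=\frac{2d^{2-2\alpha}\ln d}{\epsilon^2g(b)},\qquad g=\begin{cases}g_1,&\alpha<2/3,\\ g_0,&\alpha>2/3.\end{cases}$$
Problem 5 is solvable with $\delta\to0$ if $n\ge(1+\xi)n^*$, and it is not if $n\le(1-\xi)n^*$.

*Proof.* We have $n^*=d^{2-2\alpha+o(1)}$. Thus $n^*\gg m\ln d$ if $\alpha<2/3$, and $n^*\le m/\ln^3d$ eventually if $\alpha>2/3$. Apply Theorems 6 and 7. ∎

**Corollary 11.** Let $\sqrt d\ln d\le m\le d/\ln^2d$ and $\epsilon\to0$, with $n$ unrestricted. The threshold budget for solving Problem 5 with $\delta\to0$ is
$$B^*=(1+o(1))\frac{d^2\log_2d}{2m\epsilon^2}.$$

*Proof.* Use Theorem 6(c), and Theorem 7(a) with $g_1(b)\le4b\ln2$. ∎

The two efficiencies take the following values.

| $b$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $g_1(b)$ | 0.7500 | 0.9375 | 0.9961 | 0.9998 |
| $g_0(b)$ | 0.2823 | 0.5625 | 0.8789 | 0.9690 |

**Remark 12.** In the setting of Corollary 10, resolution beyond one bit per entry reduces the VSC by at most a factor $16/15$ when $\alpha<2/3$, and $16/9$ when $\alpha>2/3$. In the latter case, the fixed resolutions that minimize the total number of bits are exactly $b\le b_*$. They cost about $4.91B^*$.

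## VI. Conclusion

We have found the first-order boundary of the trade-off among samples, entries and bits in two regimes, and the least total number of bits. The exact law remains open between the regimes, where $n$ and $m$ are comparable up to logarithmic factors. We have not shown that the second round of Scheme 2 is necessary, nor given matching upper bounds for $m>d/\ln^2d$. The encoders of Lemma 3 are not computationally efficient.

## Appendix

### A. Proof of Theorem 6

Fix $\eta=1/p$ with $p$ a large integer. Constants in $O(\cdot)$ are absolute unless subscripted, and $o(1)$ is taken at fixed $\eta$.

*1) The ruler.* Let $m'=m$ in Schemes 1 and 2, and $m'=\lceil d\ln^2d/m\rceil\le m$ in Scheme 3. Put
$$c=(1-3\sqrt\eta)\frac md,\qquad c'=\frac{cm'}m,\qquad f(l)=\sqrt{1+\eta d/l},\qquad l_j=\min(j,d+1-j).$$
Draw independent uniform $\xi_j\in[0,1]$. Include $j$ in $R$ if $\xi_j\le cf(l_j)$, and in $R'$ if $\xi_j\le c'f(l_j)$. Add the index 1 to $R'$; it lies in $R$ because $cf(1)\ge1$. Since $\sum_jf(l_j)\le(1+3\sqrt\eta)d$ and $m'\to\infty$, we have $|R|\le m$ and $|R'|\le m'$ with probability tending to one.

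Both ends of a pair at distance $s$ satisfy $l_j\le d-s$. Call $s$ a *corner lag* if $cf(d-s)\ge1$. There are at most $m^2/d$ corner lags. Each has $q_s\ge1$, and $q_s=2(d-s)$ when $m'=m$.

For any other lag, $\mathbb Eq_s\ge2cc'((1+\eta)d-s)$, which is at least a constant (depending on $\eta$) times $\ln^2d$. Split the pairs by orientation and by the parity of $\lfloor\min(j,k)/s\rfloor$. This writes $q_s$ as four sums of independent indicators. Chernoff's bound and a union bound give a fixed choice of $R'\subseteq R$ with
$$q_s\ge\chi\,((1+\eta)d-s)\ \text{ for non-corner } s,\qquad\sum_{s\text{ corner}}\frac1{q_s}=o(1/\chi),\tag{1}$$
where $\chi=2(1-\eta)cc'=(2-O(\sqrt\eta))mm'/d^2$. The corner sum is at most $1+\ln d$ when $m'=m$, and at most $m^2/d$ in Scheme 3. Both are $o(1/\chi)$ because $m\le d/\ln^2d$.

*2) Linear statistics.* Ignore rounding for now, and let $e_s=\hat a_s-a_s$ for $s\ge1$. Given reals $t_s$, let $K_{jk}=t_s/q_s$ on $\mathcal P_s$ and $K_{jk}=0$ elsewhere. Then $\|K\|_F^2=\sum_st_s^2/q_s$.

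The statistic $\sum_st_s\hat a_s$ is the mean of $n$ independent copies of a quadratic form, with symmetric matrix $F$, in the Gaussian vector $(\boldsymbol x_R,\boldsymbol z_R)$. This vector has covariance $\preceq I$. In Schemes 1 and 2, $F=H\otimes K$, where respectively
$$H=\frac1\rho\begin{pmatrix}\rho&\sqrt{\rho(1-\rho)}\\ \sqrt{\rho(1-\rho)}&1-\rho\end{pmatrix},\qquad H=\frac1{\sqrt\rho(2-\rho)}\begin{pmatrix}\sqrt\rho(2-\rho)&(1-\rho)^{3/2}\\(1-\rho)^{3/2}&-\sqrt\rho(1-\rho)\end{pmatrix}.$$
In Scheme 3, $\|F\|_F^2\le(1+\frac{1-\rho}{2\rho})\|K\|_F^2$. Hence $2\|F\|_F^2/n\le\sigma^2\|K\|_F^2$, where in the three schemes
$$\sigma^2=\frac2{n\rho^2},\qquad\sigma^2=\frac2{n\rho(2-\rho)},\qquad\sigma^2=\frac{1+\rho}{n\rho}.$$
The mean deviates from its expectation by more than $2\|F\|_F(\sqrt{x/n}+x/n)$ with probability at most $2e^{-x}$ [18, Sec. 2.4]. The number of samples used will be $\gg\ln d$. So for $x\le2\ln d$,
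$$\mathbb P\Big\{\Big|\sum_st_se_s\Big|>(1+o(1))\Big(2x\sigma^2\sum_st_s^2/q_s\Big)^{1/2}\Big\}\le2e^{-x}.\tag{2}$$

*3) The operator norm.* Put $\epsilon_0^2=2\sigma^2\ln d/\chi$. Write $\boldsymbol e=\boldsymbol e'+\boldsymbol e''$, with $\boldsymbol e''$ supported on the corner lags and $\boldsymbol e'$ on the others. The function $L_{\boldsymbol e}(\omega)=2\sum_{s\ge1}e_s\cos(\omega s)$ bounds the norm of every Toeplitz matrix it generates. By Bernstein's inequality for trigonometric polynomials, $\|L_{\boldsymbol e}\|_\infty$ is at most twice its maximum on $\lceil2\pi d\rceil$ equispaced points. By (1) and (2), with probability tending to one,
$$\|L_{\boldsymbol e''}\|_\infty=o(\epsilon_0),\qquad\|L_{\boldsymbol e'}\|_\infty=O(\sqrt{\ln p})\,\epsilon_0.\tag{3}$$

To get the exact constant we localize in frequency. Let $h=\lceil d/p^2\rceil$ and $d'=(p^2+p)h=(1+\eta+o(1))d$. Let $E$ be the $d'\times d'$ Toeplitz matrix generated by $\boldsymbol e'$ padded with zeros. For $y\in\mathbb C^{d'}$ put $Q_\phi(y)=u^*Eu$, where $u_j=e^{\mathrm i\phi j}y_j$. For a unit vector $v\in\mathbb R^d$ define
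$$y^\phi_j=(ph)^{-1/2}\sum_{k:\,0\le j-k<ph}e^{-\mathrm i\phi k}v_k .$$
Averaging over $\phi\in[0,2\pi)$ gives, for $|l|<h$,
$$\operatorname{avg}\|y^\phi\|^2=1,\qquad\operatorname{avg}Q_\phi(y^\phi)=v^\top\mathrm{Toep}(\boldsymbol e')v,\qquad\operatorname{avg}\sum_{j\in\mathbb Z}|y^\phi_{j+l}-y^\phi_j|^2=\frac{2|l|}{ph}.$$
Let $P$ project onto the vectors that are constant on consecutive blocks of length $h$. Since $\|y-Py\|^2\le\frac1{2h}\sum_{|l|<h}\sum_j|y_{j+l}-y_j|^2$, we get $\operatorname{avg}\|y^\phi-Py^\phi\|^2\le\eta$. Therefore
$$\|\mathrm{Toep}(\boldsymbol e')\|_2\le\sup_{\phi,y}|Q_\phi(y)|+2\sqrt\eta\,\|L_{\boldsymbol e'}\|_\infty,$$
where $y$ ranges over unit vectors in the range of $P$. At a further cost of $4\eta\|L_{\boldsymbol e'}\|_\infty$, restrict $y$ to an $\eta$-net and $\phi$ to a grid of mesh $\eta/d'$. This leaves $O_\eta(d)$ pairs.

Now $Q_\phi(y)=\sum_st_se'_s$, with $t_s=2\operatorname{Re}(e^{\mathrm i\phi s}r_s)$ and $r_s=\sum_j\bar y_jy_{j+s}$. We have $t_s^2=2|r_s|^2+2\operatorname{Re}(e^{2\mathrm i\phi s}r_s^2)$. By Cauchy–Schwarz,
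$$\sum_{1\le s<d}\frac{2|r_s|^2}{d'-s}\le\sum_{j\ne k}|y_j|^2|y_k|^2\le1 .$$
Since $y$ is block-constant, $|r_{s+1}-r_s|=O_\eta(1/d)$. So $r_s^2/(d'-s)$ has supremum and total variation $O_\eta(1/d)$ on $1\le s<d$. Summation by parts bounds the oscillating part by $O_\eta(1/(d|\sin\phi|))$.

Thus $\sum_st_s^2/(d'-s)$ is at most $1+o(1)$ if $|\sin\phi|\ge d^{-3/4}$, and it is at most 2 always. Apply (1) and (2), with $x=(1+\eta)\ln d$ for pairs of the first kind and $x=\frac12\ln d$ for the remaining $O_\eta(d^{1/4})$ pairs. Together with (3), this gives, with probability tending to one uniformly in $T$,
$$\|\mathrm{Toep}(\boldsymbol e)\|_2\le\big(1+O(\sqrt{\eta\ln p})\big)\epsilon_0.\tag{4}$$

*4) Parameters and bits.* Put $b'=(1-\eta)b$. By concavity, $g_i(b')\ge(1-\eta)g_i(b)$.

In cases (a) and (b) take $\rho=1-4^{-b'}$. In case (a) with $b'<b_*$, instead use only $\lfloor nb'/b_*\rfloor$ samples, with $\rho=1-4^{-b_*}$. The hypotheses give $ng_i(b)\ge2d^2\ln d/(m\epsilon)^2\gg\ln d$, and
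$$\epsilon_0^2\le(1+O(\sqrt\eta))\,\frac{\epsilon^2}{\Gamma g_i(b)} .$$
In case (c) take $\rho=1/d$ and the largest $n$ with $\frac n2\log_2\frac1{1-\rho}\le(1-\eta)B/m'$. Then
$$\epsilon_0^2\le(1+O(\sqrt\eta))\,\frac{d^2\log_2d}{2Bm}.$$
In every case, publishing the $\dot X_k$ costs at most $(1-\eta+o(1))B$ bits.

Since $n\rho\ge1$, each $C_{jk}$ and $\hat a_0$ has second moment at most 3. After rounding, each costs $O(\ln(d/\epsilon))$ expected bits. We check that the total is $o(B)$.

- For $\hat a_0$ this follows from $B\gtrsim d^2\ln d/(m\epsilon^2)$.
- In case (b) there are at most $m^2$ numbers. Use $nb\gg m\ln d$ and $\epsilon^{-2}\le3nb$.
- In case (c) there are at most $2d\ln^2d$ numbers, while $B\gtrsim d\ln^3d/\epsilon^2$.

Rounding changes $\hat T$ by at most $\epsilon/d$. Also $|\hat a_0-a_0|=O(\sqrt{\ln d/n})=o(\epsilon)$ with probability tending to one. For small enough $\eta$, (4) completes the proof. ∎

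### B. Proof of Lemma 8

*1) Conditioning on the transcript.* Given $U$, the inputs that produce a transcript form a product set $\prod_jS_j$. Under the null, conditionally on $(U,\Pi)$, the data therefore have the product law $\mu=\bigotimes_j\mu_j$, where $\mu_j=\gamma(\cdot\mid S_j)$. Let $M_j$ and $D_j$ be the mean and covariance of $\mu_j$. Put
$$y_j=\mathbb E_\mu\|X_j\|^2,\qquad k_j=D(\mu_j\|\gamma)=-\ln\gamma(S_j),\qquad\beta=b\ln2 .$$
Given $U$ the transcripts are prefix-free, so
$$\mathbb E\sum_jk_j=H(\Pi\mid U)\le nm\beta,\qquad\mathbb Ey_j=n,\qquad\mathbb E\langle M_j,M_k\rangle=0\quad(j\ne k).\tag{5}$$

Let $\Sigma=I+A$, $N=A^2\Sigma^{-1}$ and $\Omega=\Sigma^{-1}-I=-A+N$. The ratio $L_+$ is the $\mu$-mean of the likelihood ratio of the data. By the Gibbs variational inequality, for any law $\nu$ with finite second moments,
$$-\ln L_+\le\tfrac12\mathbb E_\nu X^\top\Omega X+\tfrac n2\ln\det\Sigma+D(\nu\|\mu).\tag{6}$$

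We have $\|A\|_2\le\tau m=o(1)$, so $N$ lies between $(1-o(1))A^2$ and $(1+o(1))A^2$. For $\theta\in\Theta$, every $w_j=\sum_kA_{jk}^2$ equals $(1+o(1))w$, where $w=\tau^2m/2$. Note that $J=wmn/4$.

Put $S=\frac12M^\top AM$. Both lemmas will follow from pointwise bounds
$$\ln L_\pm\ge\pm S-W,\tag{7}$$
with one $W$ for both signs. These give $\Lambda_\theta\le\mathbb EW+\mathbb E|S|$. We treat $L_+$. Replacing $A$ by $-A$ treats $L_-$ and gives the same $W$.

*2) Transport.* Let $\psi_j$ be the map of Lemma 4 for $\mu_j$. For $G_j\sim\gamma$ put
$$V_j=\psi_j(G_j)-G_j,\qquad u_j=\mathbb E_G\|V_j\|^2,\qquad h_j=\tfrac1n\mathbb E_G\langle G_j,\psi_j(G_j)\rangle .$$
Let $\bar h=\frac1m\sum_jh_j$, $\bar u=\frac1{nm}\sum_ju_j$ and $\bar y=\frac1{nm}\sum_jy_j$. Then $\bar u=\bar y-2\bar h+1$.

For $\lambda>0$, the map $\lambda\psi_j$ is optimal for the law of $\lambda X_j$. This law has relative entropy $k_j+\frac12(\lambda^2-1)y_j-n\ln\lambda$. Lemma 4 thus gives
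$$\lambda nh_j\ge\tfrac12(n+y_j)-k_j+n\ln\lambda .$$
Take $\lambda=e^\beta$ and use (5). With $\kappa=e^{-2\beta}=4^{-b}$, we obtain
$$\mathbb E\bar h\ge\sqrt\kappa,\qquad\mathbb E\bar u=2(1-\mathbb E\bar h)\le2(1-\kappa^2).\tag{8}$$

Now couple the $G_j$ so that the $n$ coordinate vectors $(G_{j,l})_{j\in R}$ are independent $\mathcal N(0,\Xi)$, where $\Xi=I+\kappa A$. Let $\nu$ be the law of $(\psi_j(G_j))_j$. By data processing, $D(\nu\|\mu)\le-\frac n2\ln\det\Xi$.

Substitute $X=G+V$ in (6). We have $\mathbb E_G\langle G_j,V_k\rangle=\Xi_{jk}n(h_k-1)$. Since $\Omega A=-N$, we also have $(\Omega\Xi)_{kk}=(1-\kappa)N_{kk}$. Hence
$$-\ln L_+\le nD\big(\mathcal N(0,\Xi)\,\|\,\mathcal N(0,\Sigma)\big)+(1-\kappa)n\sum_jN_{jj}(h_j-1)+\tfrac12\mathbb E_GV^\top\Omega V.\tag{9}$$

The first term is $(1+o(1))\frac14(1-\kappa)^2wmn$. Since $n|h_j-1|\le\sqrt{nu_j}$, the second term is
$$wmn\big\{(1-\kappa)(\bar h-1)+o(1)[(1-\kappa)^2+\bar u]\big\}.$$

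*3) The last term of (9).* Its diagonal part is $(\frac12+o(1))wmn\,\bar u$. Let $H_j=\mathbb E_GV_jG_j^\top$. Then $\operatorname{tr}H_j=n(h_j-1)$ and $\|M_j\|^2+\|H_j\|_F^2\le u_j$. For $j\ne k$, the Hermite expansion gives
$$\mathbb E_G\langle V_j,V_k\rangle=\langle M_j,M_k\rangle+\kappa A_{jk}\langle H_j,H_k\rangle_F+O\big(A_{jk}^2\sqrt{u_ju_k}\big).$$

The terms of order zero contribute
$$-S+\tfrac12\Big(M^\top NM-\sum_jN_{jj}\|M_j\|^2\Big)\le-S+W_0,$$
where $2W_0=(1+o(1))\|AM\|^2-(1-o(1))\sum_jw_j\|M_j\|^2$. By (5), $\mathbb E\|AM\|^2=\sum_jw_j\mathbb E\|M_j\|^2$. Therefore $\mathbb EW_0\le o(1)wmn\,\mathbb E\bar u$.

For order one, write $\Omega_{jk}=-A_{jk}+N_{jk}$. The kernel $\cos^2(\theta(j-k))-\frac12$ is positive semidefinite. So the part coming from $-A_{jk}$ satisfies
$$-\frac\kappa2\sum_{j\ne k}A_{jk}^2\langle H_j,H_k\rangle_F\le-\frac{\kappa\tau^2}4\Big\|\sum_jH_j\Big\|_F^2+\frac{\tau^2}2\sum_ju_j\le wmn\Big\{-\frac\kappa2(\bar h-1)^2+\frac{\bar u}m\Big\}.$$

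All remaining terms are $o(1)wmn\,\bar u$. This follows from $\sqrt{u_ju_k}\le\frac12(u_j+u_k)$ and the row-sum bounds
$$\sum_k|N_{jk}A_{jk}|\le\|A\Sigma^{-1}\|_2w_j=o(w),\qquad\sum_k|\Omega_{jk}|A_{jk}^2\le\|\Omega\|_2w_j=o(w).$$

Collecting terms and using $\bar u=\bar y-2\bar h+1$ proves (7) with
$$W=W_0+wmn\Big\{\frac{(1-\kappa)^2}4+\frac{\bar y-1}2+\frac\kappa2(1-\bar h^2)+o(1)\big[(1-\kappa)^2+\bar u\big]\Big\}.$$
Each $o(1)$ here is deterministic and depends only on $m$ and an upper bound for $\tau m$. By (5), (8) and $\mathbb E\bar h^2\ge\kappa$,
$$\mathbb EW\le(1+o(1))\,wmn\,\frac{1-\kappa^2}4=(1+o(1))Jg_1(b).$$

*4) The term $S$.* Apply (7) with $t\tau$ in place of $\tau$, where $0<t\le1$. The two resulting likelihood ratios have mean one, so the logarithm of their sum has mean at most $\ln2$. Hence $t\,\mathbb E|S|\le2t^2Jg_1(b)+\ln2$. Taking $t=\min\{1,(Jg_1(b))^{-1/2}\}$ completes the proof. ∎

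### C. Proof of Lemma 9

Keep the notation of Appendix B, step 1. The extension adds at most $m\ln2$ to the entropy bound in (5). Put $Q=\frac12X^\top AX$, so that $S=\mathbb E_\mu Q$ and $\mathbb EQ^2=(2+o(1))J$. In particular $\mathbb E|S|=O(\sqrt{\ln d})$. Inequality (6) yields
$$\ln L_+\ge\mathbb E_\nu Q-D(\nu\|\mu)-\frac{1+o(1)}2\,\mathbb E_\nu\|AX\|^2+(1-o(1))J.\tag{10}$$

Let $\bar D=\frac1m\sum_jD_j$ and $\bar K=\frac1m\sum_jM_jM_j^\top$. Then
$$\bar D+\bar K=\mathbb E_\mu\frac1m\sum_jX_jX_j^\top=:I_n+\mathcal E .$$
The standard bound for Gaussian sample covariances [19, Sec. 4.6] and Jensen's inequality give $\mathbb E\|\mathcal E\|_2^2=O(n/m)=o(1)$.

Call $(U,\Pi)$ *regular* if the following three conditions hold.

- Every sensor announced $\|X_j\|^2\le2n$.
- $\|\bar D\|_2\le2$.
- $\|\sum_ke^{\mathrm i\theta k}M_k\|^2\le mn\ln d$.

They hold with probability $1-o(1)$, uniformly in $\theta$. The first uses $n\gg\ln d$, and the third uses Markov's inequality.

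*1) Sequential tilting.* Fix a regular transcript. Put
$$r=16\tau\sqrt{mn\ln d},\qquad\zeta=2r\sqrt{2n}.$$
Then $\|(AM)_j\|\le r/2$ for all $j$, and $\zeta^2=O(Jn\ln d/m)=o(1)$.

Define $\nu$ one sensor at a time. Given the earlier sensors, set
$$F_j=(AM)_j+\sum_{k<j}A_{jk}\Delta_k,\qquad F_j'=F_j\mathbf 1\{\|F_j\|\le r\},\qquad p_j=D_jF'_j .$$
Draw $X_j$ from $(1+\langle x-M_j,F_j'\rangle)\,\mu_j(dx)$, and put $\Delta_j=X_j-M_j-p_j$.

The tilting density lies in $[1-\zeta,1+\zeta]$. So the $\Delta_j$ are martingale differences under $\nu$, with $\|\Delta_j\|\le2\sqrt{2n}$. Their conditional covariances lie between $(1-\zeta)D_j$ and $(1+\zeta)D_j$.

Let $v=\sum_j\langle F'_j,D_jF'_j\rangle$ and $\bar v=\mathbb E_\nu v$. For $|z|\le\zeta$ we have $(1+z)\ln(1+z)\le z+\frac{1+\zeta}2z^2$. The chain rule therefore gives
$$D(\nu\|\mu)\le\frac{1+\zeta}2\,\bar v .$$
Expanding $Q$ around $M$ gives
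$$\mathbb E_\nu Q=S+\bar v+\tfrac12\mathbb E_\nu\,p^\top Ap .$$

For any reals $|c_j|\le1$, Cauchy–Schwarz gives $\|\sum_jc_jp_j\|^2\le\|\sum_jD_j\|_2\,v\le2mv$. Likewise $\sum_j\|p_j\|^2\le2mv$. Now $A/\tau$ is the sum of two rank-one matrices, built from cosines and sines, minus the identity. Hence
$$|p^\top Ap|\le6\tau m\,v,\qquad\|Ap\|^2\le2(\tau m)^2v .$$
Also $\mathbb E_\nu\|A(M+\Delta)\|^2\le(1+\zeta)\mathbb E_\mu\|AX\|^2$. Since $X=M+\Delta+p$, it follows that
$$\mathbb E_\nu\|AX\|^2\le(1+o(1))\mathbb E_\mu\|AX\|^2+o(1)\bar v .$$

It remains to bound $\bar v$ from below. Without truncation,
$$\sum_j\mathbb E_\nu\langle F_j,D_jF_j\rangle\ge(1-\zeta)\operatorname{Var}_\mu Q,$$
because
$$\operatorname{Var}_\mu Q=\sum_j\langle(AM)_j,D_j(AM)_j\rangle+\sum_{k<j}A_{jk}^2\operatorname{tr}(D_jD_k).\tag{11}$$
A Hilbert-space martingale with increments bounded by $c_k$ has norm exceeding $x$ with probability at most $2\exp(-x^2/(2\sum c_k^2))$ [20, Thm. 3.5]. Thus $\nu\{\|F_j\|>r\}\le2d^{-4}$. Since $\|F_j\|^2\le n$ and $\|D_j\|_2\le2n$ always, truncation loses at most $4mn^2d^{-4}\le4/d$.

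On irregular transcripts take $\nu=\mu$. Then (10) gives (7) with
$$W=\frac{1+o(1)}2\,\mathbb E_\mu\|AX\|^2-(1-o(1))J-\frac{1-o(1)}2\,\mathbf 1_{\rm regular}\operatorname{Var}_\mu Q+o(1).$$
We have $\mathbb E\|AX\|^2=(4+o(1))J$. Gaussian hypercontractivity gives $\mathbb EQ^4=O(J^2)$, so $\mathbb E[\mathbf 1_{\rm irregular}Q^2]=o(J)$. Therefore
$$\Lambda_\theta\le J-\tfrac12\mathbb E\operatorname{Var}_\mu Q+o(\ln d).\tag{12}$$

*2) Averaging over frequencies.* The set $\Theta$ and its mirror image contain all but $o(d)$ of the frequencies $2\pi l/d$, $0\le l<d$. Each frequency has $0\le\mathbb E\operatorname{Var}_\mu Q\le4J$. At a cost of $o(J)$ we may thus average (11) over all $d$ frequencies.

The average of $A_{jk}A_{jk'}$, for $k,k'\ne j$, is
$$\frac{\tau^2}2\big(\mathbf 1\{k=k'\}+\mathbf 1\{k+k'\equiv2j\bmod d\}\big).$$
The second indicator with $k=k'$ contributes nonnegative terms, which we drop. With $k\ne k'$ it contributes $\frac{\tau^2}2\sum_j\operatorname{tr}(D_j\mathbb E_\mu\Phi_j)$. Here $\Phi_j=\sum X_kX_{k'}^\top$, summed over distinct $k,k'\in R$ with $k+k'\equiv2j$.

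These pairs form a matching. Passing to $(X_k\pm X_{k'})/\sqrt2$ shows that $\Phi_j$ is the difference of two Wishart matrices with the same number (at most $m$) of degrees of freedom. Hence $\mathbb E\|\Phi_j\|_2^2=O(mn)$. Since $\operatorname{tr}D_j\le y_j$, the expected absolute contribution is $O(\tau^2mn\sqrt{mn})=o(J)$.

Adding the terms $k=j$ to the remaining sums costs $O(\tau^2\sum_j\mathbb Ey_j^2)=O(\tau^2mn^2)=o(J)$. Since $\mathbb E\operatorname{tr}(\bar D+\bar K)^2\ge n$, we obtain
$$\operatorname{avg}_\theta\mathbb E\operatorname{Var}_\mu Q\ge\frac{\tau^2m^2}4\,\mathbb E\big[2\operatorname{tr}(\bar D\bar K)+\operatorname{tr}\bar D^2\big]-o(J)\ge2J\Big(1-\frac{\mathbb E\operatorname{tr}\bar K^2}n\Big)-o(J).\tag{13}$$

*3) The bit constraint.* The Gaussian law maximizes entropy at given covariance, so $-\frac12\ln\det D_j\le k_j-\frac12(y_j-n)$. By concavity of $\ln\det$ and (5),
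$$-\tfrac12\mathbb E\ln\det\bar D\le n\beta+\ln2 .$$
The eigenvalues of $\bar D$ are at most $1+\|\mathcal E\|_2$. Let $\lambda_1,\dots,\lambda_n$ be these eigenvalues truncated at 1. Since $\bar K=I-\bar D+\mathcal E$,
$$\mathbb E\operatorname{tr}\bar K^2\le\mathbb E\sum_i(1-\lambda_i)^2+o(n),\qquad\mathbb E\sum_i\big(-\tfrac12\log_2\lambda_i\big)\le n(b+o(1)).$$
By definition $(1-\lambda)^2\le g_0(-\frac12\log_2\lambda)$ on $(0,1]$. As $g_0$ is concave and increasing, Jensen's inequality gives $\mathbb E\operatorname{tr}\bar K^2\le n(g_0(b)+o(1))$. Combine this with (12) and (13). ∎

### D. Proof of Theorem 7

*1) The prior.* For $\theta\in\Theta$ let $P_\theta$ be the $d\times d$ matrix with entries $\frac2d\cos(\theta(j-k))$. These are mutually orthogonal Toeplitz projections of rank two. Put
$$B_\theta=P_\theta-\tfrac2dI_d,\qquad t=\frac\epsilon{1-5/d},\qquad\ell=\epsilon^{-1/2},\qquad\sigma_0^2=1-4\ell t .$$
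Draw $v$ uniformly from $[-\ell t,\ell t]^\Theta$, and set
$$T_v=(1-2\ell t)I_d+\sum_{\theta\in\Theta}v_\theta B_\theta .$$
Then $\sigma_0^2I\preceq T_v\preceq I$. Write $v^{\theta\pm}$ for $v$ with $\pm t$ added to coordinate $\theta$.

Fix $v$, and represent each sample as $\boldsymbol x=\boldsymbol x_0+\sigma_0\boldsymbol x'$. Here $\boldsymbol x_0\sim\mathcal N(0,T_v-\sigma_0^2I)$ is independent of $\boldsymbol x'$. Under $T_v$ the vector $\boldsymbol x'_R$ has covariance $I_m$. Under $T_{v^{\theta\pm}}$ it has covariance $I_m\pm A_\theta$, with $\tau=2t/(d\sigma_0^2)$.

Add all the vectors $\boldsymbol x_0$ to the shared randomness. The given protocol then becomes a protocol for the samples $\boldsymbol x'$, with null expected length at most $nmb$. Moreover,
$$\tau m\to0,\qquad J=(1+o(1))\,\Gamma\ln d .$$
Let $\bar\Lambda$ be the average of the resulting $\Lambda_\theta$ over $v$ and $\theta\in\Theta$.

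*2) Disjoint events.* Define $z_\theta(v)=\frac12\operatorname{tr}(P_\theta(\hat T-T_v))$. Let $\mathcal A_\theta(v)$ be the event that $\theta$ is the only frequency in $\Theta$ with $|z_\theta(v)|>\epsilon+2t/d$. For each $v$, these events are disjoint.

Suppose $\|\hat T-T_v\|_2\le\epsilon$. Then $|z_{\theta'}(v)|\le\epsilon$ for every $\theta'$. Passing to $v^{\theta\pm}$ changes $z_\theta$ by $\mp t(1-2/d)$, and changes every other $z_{\theta'}$ by $\pm2t/d$. Since $t(1-2/d)>\epsilon+2t/d$, at least one of $\mathcal A_\theta(v^{\theta+})$ and $\mathcal A_\theta(v^{\theta-})$ occurs.

Draw $\theta$ uniformly from $\Theta$, draw $v$ from the prior, and draw the data from $T_v$. Let $\mathcal G$ be the event that $\|\hat T-T_v\|_2\le\epsilon$ and $|v_\theta|\le(\ell-1)t$. Its probability $\pi_0$ is at least $(1-\delta)(1-1/\ell)$. A change of measure, a translation of $v$, and disjointness give
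$$\mathbb E[\min(L_+,L_-)\mathbf 1_{\mathcal G}]\le2\,\mathbb E_{\theta,v}\,\mathbb P_{T_v}(\mathcal A_\theta(v))\le\frac2{|\Theta|}.$$
The positive part of $\ln\min(L_+,L_-)$ has mean at most 1. By Jensen's inequality conditionally on $\mathcal G$, the left side is at least $\pi_0\exp(-(\bar\Lambda+1)/\pi_0)$. Hence
$$\bar\Lambda\ge(1-\delta-o(1))\ln d.\tag{14}$$

*3) Conclusion.* Lemma 8 and (14) prove (a).

For (b), it suffices to consider subsequences on which $\Gamma$ is bounded, so that $J=O(\ln d)$. Part (a) and $\epsilon\to0$ give $n\gg\ln d$. The argument for (14) is unchanged if, for each $v$, the protocol for $\boldsymbol x'$ is extended as in Lemma 9 and the estimator ignores the added bits. Lemma 9 and (14) then prove (b). ∎

## References

[1] H. Xu and Z. Yang, "Bit efficient Toeplitz covariance estimation," arXiv:2412.12678.

[2] Y. C. Eldar, J. Li, C. Musco, and C. Musco, "Sample efficient Toeplitz covariance estimation," in *Proc. SODA*, 2020.

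[3] H. Xu et al., "Compressive Toeplitz covariance estimation from few-bit quantized measurements with applications to DOA estimation," arXiv:2512.22527.

[4] Z. Cheng and S. Chen, "Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling," arXiv:2606.11110.

[5] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[6] Z. Zhang and T. Berger, "Estimation via compressed information," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[7] T. S. Han and S. Amari, "Statistical inference under multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[8] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[9] M. R. Rahmani, M. H. Yassaee, and M. R. Aref, "Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality," arXiv:2507.16953.

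[10] J. Y. Tan and G. Han, "Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model," arXiv:2606.07124.

[11] "Scalable estimation and inference for feature-distributed high-dimensional data," arXiv:2612.12417, Lemma S15.

[12] A. Kogan and S. Appadwedula, "Adaptive beamforming using one-bit data samples for covariance estimation," arXiv:2611.31169.

[13] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[14] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, vol. 44, 1991.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[16] F. Bolley, I. Gentil, and A. Guillin, "Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp–Lieb inequalities," *Ann. Probab.*, vol. 46, 2018.

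[17] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Ann. Probab.*, vol. 41, 2013.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
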